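# Ensuring Differential Privacy in Nash Equilibrium Seeking on Directed Graphs without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that monotonicity, the standard hypothesis of distributed Nash equilibrium seeking, can be replaced by well-posedness. Each player has a private cost function from a known set, and every resulting game has a unique, Lipschitz-stable equilibrium with condition number $\kappa$. The sets are arbitrary for players with scalar actions and convex for players with vector actions. We construct an algorithm that reaches relative error $\alpha$ on any strongly connected directed graph with a cumulative differential-privacy budget of $O(d\kappa^2\ln(2/\alpha))$, where $d$ bounds the action dimensions. The budget is independent of the number of players, the graph, and the size of the cost sets. Its dependence on $d$ and $\alpha$ is optimal, even for strongly monotone games.

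## I. Introduction

In distributed Nash equilibrium (NE) seeking, players who know only their own cost functions exchange messages until each can compute its equilibrium action. These messages expose the cost functions to an eavesdropper. Differential privacy (DP) measures the exposure by a budget that accumulates over the run.

Wang and Başar [1] asked for accurate NE seeking with a finite budget in general, non-aggregative games on unbalanced directed graphs. Like the earlier private algorithm of Ye et al. [2] for aggregative games, their method needs a strongly monotone pseudo-gradient. This hypothesis does two jobs: it makes the NE unique and stable, and it gives the players a direction in which to move. Without privacy, it has been relaxed to contraction-type conditions [3], and to an inverse Lipschitz bound combined with a sufficiently small violation of monotonicity [4]. With privacy, non-monotone aggregative games can be handled by a trusted mediator [5]. For general games the classical results are negative. Uncoupled dynamics can fail even when the NE is unique [6], and an approximate NE can require communication exponential in the number of players [7].

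In this paper, we show that the first job of monotonicity is enough. The starting point is the adjacency relation of [1], under which a player may exchange its cost function regardless of the costs of the others. A class of games closed under such exchanges is a Cartesian product, and well-posedness throughout a product is a strong property. With scalar actions, we prove that after each player announces $O(\kappa^2)$ bits, the convex hull of the remaining games is still well posed, with no loss in conditioning. A separation argument then gives one random step that makes progress in all of those games. The resulting algorithm needs $O(\kappa^2\ln(2/\alpha))$ iterations, the same order as gradient play in strongly monotone games, and spends a budget of $O(d)$ on each (Theorems 1 and 2). To our knowledge, no bound independent of the number of players was known under well-posedness alone, even without privacy.

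We also prove that the order $d\ln(1/\alpha)$ is optimal and that the product structure cannot be dropped (Theorem 3). For vector actions with nonconvex cost sets we obtain a weaker, polynomial budget (Theorem 4). All results concern privacy and communication. We do not bound local computation.

Several ingredients have precedents. We use Robinson's normal map [8]. Row-wise convexification of matrix inverses is familiar from interval analysis [9], and separation from a convex set of nonsingular Jacobians underlies Clarke's inverse function theorem [10]. Our encoder combines a zooming quantizer [11] with randomized response [12]. Theorem 3 adapts the packing argument [13] and the clone argument [14], and Theorem 4 adapts a protocol of Yannakakis [15].

**Notations:** We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, $e_i$ a coordinate vector, and $\nabla H(z)$ the Jacobian of $H$ at $z$. The constants $C,C_0,C_1$ and those in $O(\cdot)$ are absolute.

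## II. Problem Formulation and Preliminaries

### A. On Networked Nash Games

Player $i\in[m]$ chooses $x_i\in K_i\subseteq\mathbb R^{d_i}$ to minimize $f_i(x_i,x_{-i})$. Put $K=\prod_iK_i$, $D=\sum_i d_i$ and $d=\max_i d_i$. The function $f_i$ is private and belongs to a publicly known nonempty set $\mathcal F_i$, which may be infinite-dimensional. The class of possible games is $\mathcal F=\prod_i\mathcal F_i$.

**Assumption 1.** Each $K_i$ is nonempty, closed and convex, and each $f_i$ is convex and differentiable in $x_i$.

Let $F_i=\nabla_{x_i}f_i$ and $\phi=(F_1,\dots,F_m)$. For $b\in\mathbb R^D$, the *tilted game* has costs $f_i(x)-\langle b_i,x_i\rangle$. A point $x\in K$ is an NE of it exactly when $b-\phi(x)$ lies in the normal cone of $K$ at $x$.

**Assumption 2 (well-posedness).** There are public $0<\mu\le L$, $R>0$ and $x^0\in K$ such that, for every game in $\mathcal F$:

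1. $\phi$ is $L$-Lipschitz on $K$, and $\|\phi(x^0)\|\le\mu R\sqrt m$;
2. every tilted game has a unique NE $x^*(b)$, and $\|x^*(b)-x^*(b')\|\le\|b-b'\|/\mu$.

We write $\kappa=L/\mu$ and $x^*=x^*(0)$. Strong monotonicity with modulus $\mu$ implies the second condition. For $K=\mathbb R^D$, that condition says only that $\|\phi(x)-\phi(y)\|\ge\mu\|x-y\|$.

Since $x^0=x^*(\phi(x^0))$, we have $\|x^0-x^*\|\le R\sqrt m$. Accordingly, an output $\hat x$ has *relative error* $\alpha\in(0,1)$ if
$$\mathbb E\|\hat x-x^*\|^2\le\alpha^2R^2m$$
for every game in the class.

**Assumption 3.** For each $i$, either $d_i=1$ or $\mathcal F_i$ is convex.

**Assumption 4.** The directed communication graph is strongly connected.

A map is *bi-Lipschitz* if it is Lipschitz and injective with a Lipschitz inverse. We use the following standard results.

**Lemma 1** ([16], [17]).

1. A Lipschitz map $\mathbb R^D\to\mathbb R^n$ is differentiable almost everywhere, and its Lipschitz constant is the essential supremum of the norm of its Jacobian. If $n=D$, it sends null sets to null sets.
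2. A bi-Lipschitz map $H:\mathbb R^D\to\mathbb R^D$ is onto. The Brouwer degree of $H-H(z)$ on a ball centered at $z$ is a number $o(H)\in\{-1,1\}$ independent of the ball, called the *orientation*. It equals $\operatorname{sign}\det\nabla H(z)$ at every point of differentiability.

**Lemma 2** (Sudakov's inequality [18, Sec. 7.4]). Let $\xi$ be a standard Gaussian vector in a Euclidean space. A bounded subset $U$ can be covered by at most $\exp\big(C_0\delta^{-2}(\mathbb E\sup_{a\in U}\langle a,\xi\rangle)^2\big)$ balls of radius $\delta$.

### B. On Differential Privacy

A distributed algorithm produces a finite or infinite sequence $\mathcal O$ of messages, all seen by the adversary. The law of each message depends on the sender's cost function and on the earlier messages. Player $i$ draws its output $\hat x_i$ from a law depending on $f_i$ and $\mathcal O$. This covers private memory, which a player can redraw from its conditional law given $f_i$ and the messages.

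**Definition 1** (as in [1]). Two games are *adjacent* if they differ in the cost function of one player. An algorithm is *$\epsilon$-DP* if $\mathbb P_f(\mathcal O\in E)\le e^\epsilon\,\mathbb P_{f'}(\mathcal O\in E)$ for all adjacent $f,f'$ and all events $E$.

The change in the cost function is unrestricted, and $\epsilon$ is the budget for the entire run.

To *announce* a symbol is to relay it unchanged to all players. Under Assumption 4 this takes at most $m-1$ steps and needs no balanced weights. To announce it *with noise $p$* is first to replace it, with probability $p$, by a uniform symbol of its alphabet. If the alphabet has $n$ symbols, each is then sent with probability in $[p/n,1]$, whatever the true symbol is.

## III. A Differentially-Private NE Seeking Algorithm

Let $\Pi=(\Pi_1,\dots,\Pi_m)$ be the projection onto $K$. Player $i$ can evaluate
$$H_i(z)=F_i(\Pi z)+L(z_i-\Pi_i z_i),\qquad z\in\mathbb R^D .$$
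Let $\mathcal H_i$ be the set of these maps as $f_i$ ranges over $\mathcal F_i$, and let $\mathcal H=\prod_i\mathcal H_i$. Note that $\mathcal H_i$ is convex if $\mathcal F_i$ is. Set
$$\ell=\mu/3,\qquad\Lambda=2L,\qquad\chi=\Lambda/\ell=6\kappa,\qquad B=\mu R\sqrt m,\qquad z^0=x^0 .$$
The following envelopes depend only on public information:
$$\sigma_i^0=\sup_{H_i\in\mathcal H_i}\|H_i(z^0)\|,\qquad \sigma_i(z,y)=\sup_{H_i\in\mathcal H_i}\|H_i(z)-H_i(y)\| .$$
Let $\mathcal N_i$ be a $1/4$-net of the ball of radius $4$ in $\mathbb R^{d_i}$, contained in that ball. By volume comparison we may take $|\mathcal N_i|\le33^{d_i}$.

The algorithm uses partitions from Lemma 4 and distributions from Lemma 6. Both depend only on public information, and all players select them by a common fixed rule.

---

**Algorithm 1: Private NE seeking without monotonicity**

Parameters: $\lambda=\dfrac1{4\chi^2}$, $\;T=\Big\lceil32\chi^2\ln\dfrac{108}{\alpha^2}\Big\rceil$, $\;p_0=\dfrac{\alpha^2}{36(1+\chi)^2}$.

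*Phase I.* Following Lemma 4, each player with nonconvex $\mathcal F_i$ announces once, with noise $p_0$, the cell containing $H_i$ in a partition of $\mathcal H_i$. Call the announced cell $\mathcal C_i$. For the other players, $\mathcal C_i=\mathcal H_i$. Player $i$ sets $\tilde H_i=H_i$ if $H_i\in\mathcal C_i$. Otherwise it takes a publicly fixed representative of $\mathcal C_i$ as $\tilde H_i$.

*Phase II.* All players keep a common iterate $z^k$, estimates $r=(r_1,\dots,r_m)$ and scales $s_1,\dots,s_m$. Initially $r_i=0$ and $s_i=\sigma_i^0+B/\sqrt m$.

**for** $k=0,\dots,T-1$ **do**

- (a) Repeat the following ten times, for all $i$ in parallel. Player $i$ computes $\zeta_i=\tilde H_i(z^k)-r_i$. Its true symbol is a point of $\mathcal N_i$ nearest to $\zeta_i/s_i$ if $\|\zeta_i\|\le4s_i$, and is $\bot$ otherwise. It announces this symbol with noise $1/3000$. On hearing $q\in\mathcal N_i$, everyone sets $(r_i,s_i)\leftarrow(r_i+s_iq,\,s_i/2)$. On hearing $\bot$, everyone sets $s_i\leftarrow2s_i$.
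- (b) Player 1 draws and announces $z^{k+1}\sim\pi(z^k,-\lambda r)$, where $\pi$ is given by Lemma 6 for the family $\prod_i\operatorname{conv}\mathcal C_i$.
- (c) Everyone sets $s_i\leftarrow s_i+\sigma_i(z^k,z^{k+1})$ for all $i$.

**end**

Player $i$ outputs $\hat x_i=\Pi_iz_i^T$.

---

**Remark 1.** For unconstrained quadratic games the maps $H_i$ are affine, so $\pi(z,u)$ can be replaced by its mean. Step (b) then reduces to maximizing the concave function $v\mapsto\sum_i\inf_{H_i\in\mathcal C_i}\langle(\nabla H_i)v,u_i\rangle$ over $\|v\|\le\|u\|/\ell$.

## IV. A General Convergence Result

Call a family of maps $\mathbb R^D\to\mathbb R^D$ *regular* if every member satisfies
$$\ell\|z-y\|\le\|H(z)-H(y)\|\le\Lambda\|z-y\|\quad\text{for all }z,y,\qquad\|H(z^0)\|\le B. \tag{1}$$

On a regular family, the orientation is continuous under locally uniform convergence. Indeed, suppose that $H$ and $H'$ differ by less than $\ell/2$ on the closed unit ball. Then the straight homotopy from $H-H(0)$ to $H'-H'(0)$ has no zero on the unit sphere, so $o(H)=o(H')$.

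**Lemma 3.** Under Assumptions 1 and 2, $\mathcal H$ is regular, $x^*=\Pi H^{-1}(0)$, and
$$\sum_i(\sigma_i^0)^2\le B^2,\qquad\sum_i\sigma_i(z,y)^2\le\Lambda^2\|z-y\|^2. \tag{2}$$

*Proof.* We have $\Pi z=x$ exactly when $z-x$ is normal to $K$ at $x$. Hence $H(z)=b$ holds exactly when
$$z=x+\frac{b-\phi(x)}L\quad\text{with }x=x^*(b),$$
and in that case $\Pi z=x$. For two right-hand sides $b,b'$, this gives
$$\|z-z'\|\le2\|x-x'\|+\|b-b'\|/L\le3\|b-b'\|/\mu .$$
The upper bound in (1) holds because $\Pi$ and $I-\Pi$ are nonexpansive. Also $H(z^0)=\phi(x^0)$.

For (2), choose for each player separately a map that nearly attains its supremum. These maps together form a member of the product $\mathcal H$, to which (1) applies. ∎

The orientation is a joint property of all the cost functions. The next lemma shows that it is settled by a number of bits per player that does not grow with $m$.

**Lemma 4.** Under Assumptions 1–3, there is a procedure of at most $1+\log_2m$ rounds with the following properties.

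1. Each player with nonconvex $\mathcal F_i$ is asked exactly once to name a cell in a partition of $\mathcal H_i$. The partition has at most $e^{C_1\chi^2}$ nonempty cells and is determined by the earlier answers.
2. For any answers $\mathcal C_i$, truthful or not, the orientation is constant on $\prod_i\mathcal C_i$. Here $\mathcal C_i=\mathcal H_i$ for players who are not asked.

*Proof.* Part I: Reduction to matrices.

Take a countable dense subset of each $\mathcal H_i$ for locally uniform convergence. By Lemma 1, there is a point $\bar z$ at which all these maps are differentiable. For each $H_i\in\mathcal H_i$, choose a sequence $H_i^n\to H_i$ from the dense subset. The Jacobians $\nabla H_i^n(\bar z)$ are bounded, so after passing to a subsequence they converge to a limit $a_i(H_i)$.

For $H\in\mathcal H$, let $A(H)$ be the matrix with block rows $a_i(H_i)$. The maps $H^n=(H_i^n)_i$ lie in $\mathcal H$, and $\nabla H^n(\bar z)\to A(H)$. Thus the singular values of $A(H)$ lie in $[\ell,\Lambda]$. Continuity of the orientation gives
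$$\operatorname{sign}\det A(H)=o(H). \tag{3}$$

Part II: The procedure.

Let $S$ be the set of players still to be asked. They all have scalar actions. Every $j\notin S$ has a public representative $\hat H_j\in\mathcal C_j$, chosen at the start if $\mathcal F_j$ is convex and upon its answer otherwise. Put
$$V=\{v\in\mathbb R^D:\ a_j(\hat H_j)v=0\text{ for all }j\notin S\}.$$
The $D-|S|$ rows defining $V$ belong to a nonsingular matrix, so $\dim V=|S|$.

Let $\xi$ be standard Gaussian on $V$. Choosing near-maximizers separately for each player gives $\sum_{i\in S}\sup_{H_i}|a_i(H_i)\xi|^2\le\Lambda^2\|\xi\|^2$. Since $\mathbb E\|\xi\|^2=|S|$, at least half of the players in $S$ satisfy
$$\mathbb E\sup_{H_i\in\mathcal H_i}|a_i(H_i)\xi|^2\le2\Lambda^2 .$$
For each such player, apply Lemma 2 with $\delta=\ell/4$ to the projections of its possible rows onto $V$. This partitions $\mathcal H_i$ into at most $e^{32C_0\chi^2}$ cells, such that any two members of a cell satisfy
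$$|(a_i(H_i)-a_i(H_i'))v|\le\tfrac\ell2\|v\|\quad\text{for all }v\in V. \tag{4}$$
These players answer and leave $S$. Each round at least halves $S$, which proves the first property.

Part III: Constancy of the orientation.

Let $H\in\prod_i\mathcal C_i$. Start from $\hat H=(\hat H_i)_i$. Replace the components of the players who answered by those of $H$, one at a time, taking later rounds before earlier ones.

Consider the replacement for player $i$. Let $A$ be the current matrix, and let $c$ be the column of $A^{-1}$ that corresponds to the row of player $i$. All other rows of $A$ annihilate $c$. Every player who was outside $S$ in the round of $i$ still has its representative. Hence $c$ lies in the subspace $V$ of that round, and $\|c\|\le1/\ell$. By (4), the replacement multiplies the determinant by
$$1+\big(a_i(H_i)-a_i(\hat H_i)\big)c\ \ge\ \tfrac12 .$$
By (3), it preserves the orientation.

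Finally, move the components of the remaining players along segments in their convex sets $\mathcal H_i$. This preserves the orientation by continuity. Thus $o(H)=o(\hat H)$. ∎

Once the orientation is fixed, mixing cost functions does not worsen the conditioning.

**Lemma 5.** Let $\prod_i\mathcal C_i$ be regular with constant orientation. Suppose that for each $i$, either $d_i=1$ or $\mathcal C_i$ is convex. Then $\prod_i\operatorname{conv}\mathcal C_i$ is regular, with the same constants.

*Proof.* Let $H,H'$ satisfy (1), have the same orientation, and differ only in one scalar coordinate, which we index by $i$. We show that $H^t=(1-t)H+tH'$ satisfies (1) and has that orientation for $t\in[0,1]$. This suffices, because it lets us adjoin to any $\mathcal C_i$ a convex combination of two of its members. Every member of $\prod_i\operatorname{conv}\mathcal C_i$ is reached after finitely many such steps.

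The two upper bounds in (1) follow from the triangle inequality. For the lower bound, we first show that $H^t$ is bi-Lipschitz with some constant.

The map $P=H'\circ H^{-1}$ changes only coordinate $i$, say from $u_i$ to $h(u)$. Both $P$ and $P^{-1}$ are $\chi$-Lipschitz. So $h$ is strictly monotone in $u_i$, with difference quotients of absolute value at least $1/\chi$. The direction of monotonicity is the same everywhere, since $h(u+e_i)-h(u)$ is continuous and never zero.

Let $z$ be a point where $A=\nabla H(z)$ and $A'=\nabla H'(z)$ both exist. At $u=H(z)$,
$$\partial h/\partial u_i=\det\nabla P=\det A'/\det A>0 .$$
Thus $h$ is increasing in $u_i$. The map $H^t\circ H^{-1}$ changes only coordinate $i$, to $(1-t)u_i+th(u)$. This function is Lipschitz and increases in $u_i$ with slope at least $1/\chi$. Hence $H^t\circ H^{-1}$ is bi-Lipschitz, and so is $H^t$.

We now recover the constant. At any $z$ as above, $A$ and $A'$ differ in one row. The determinant and the adjugate are affine functions of a single row, so
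$$\big((1-t)A+tA'\big)^{-1}=\frac{(1-t)(\det A)\,A^{-1}+t(\det A')\,A'^{-1}}{(1-t)\det A+t\det A'} .$$
The two determinants have the same sign. The right side is therefore a convex combination of $A^{-1}$ and $A'^{-1}$, and has norm at most $1/\ell$. Its denominator is $\det\nabla H^t(z)$, so $o(H^t)=o(H)$.

Such points $z$ have full measure, and $H^t$ is onto and sends null sets to null sets. Hence the Lipschitz map $(H^t)^{-1}$ has a Jacobian of norm at most $1/\ell$ almost everywhere. By Lemma 1 it is $(1/\ell)$-Lipschitz. ∎

The next lemma supplies the direction that monotonicity would otherwise provide.

**Lemma 6.** Let $\mathcal C$ be a nonempty convex regular family. For all $z,u\in\mathbb R^D$, there is a finitely supported distribution $\pi(z,u)$ on $\{y:\|y-z\|\le\|u\|/\ell\}$ such that
$$\mathbb E_{y\sim\pi(z,u)}\langle H(y)-H(z),u\rangle\ge\tfrac12\|u\|^2\quad\text{for every }H\in\mathcal C .$$

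*Proof.* The case $u=0$ is trivial. Otherwise, let $Y$ be a finite $\|u\|/(2\Lambda)$-net of the ball, contained in it. For each $H\in\mathcal C$, the point $H^{-1}(H(z)+u)$ lies in the ball. A nearest $y\in Y$ then satisfies $\langle H(y)-H(z),u\rangle\ge\|u\|^2/2$.

The vectors $(\langle H(y)-H(z),u\rangle)_{y\in Y}$, for $H\in\mathcal C$, therefore form a convex set disjoint from the open convex set
$$\{w\in\mathbb R^Y:\ w_y<\|u\|^2/2\text{ for all }y\}.$$
Take a nonzero linear functional that separates the two sets and is smaller on the second. Being bounded above on that set, it has nonnegative coefficients. Normalizing their sum to one gives $\pi$. ∎

It remains to control the encoder. A false symbol can shrink a scale while the error is large, so we use a potential that penalizes scales that are too small:
$$W_i=s_i^2+\|\zeta_i\|^3/s_i,\qquad W=\sum_iW_i .$$
Here $\zeta_i=\tilde H_i(z)-r_i$ at the current iterate $z$. Considering the cases $\|\zeta_i\|\le s_i$ and $\|\zeta_i\|>s_i$ shows that $\|\zeta_i\|^2\le W_i$.

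**Lemma 7.**

1. After one repetition in step (a), the new potential $W_i'$ has conditional expectation at most $\frac34W_i$.
2. After steps (b) and (c), the new potential is at most $4W_i+6\sigma_i(z^k,z^{k+1})^2$.

*Proof.* We drop the index $i$. If the true symbol is sent and $\|\zeta\|\le4s$, the new error is at most $s/4$ and the new scale is $s/2$. Hence $W'\le\frac9{32}s^2$. If the true symbol is sent and $\|\zeta\|>4s$, then
$$W'=4s^2+\frac{\|\zeta\|^3}{2s}\le\frac9{16}\frac{\|\zeta\|^3}{s}.$$
In both cases $W'\le\frac9{16}W$.

For an arbitrary symbol, $\bot$ gives $W'\le4W$. Using $(a+b)^3\le4a^3+4b^3$, a net point gives
$$W'\le s^2/4+2(\|\zeta\|+4s)^3/s\le513\,W .$$
The first claim follows from $\frac9{16}+\frac{513}{3000}<\frac34$.

In steps (b) and (c), the error grows by at most $\sigma=\sigma_i(z^k,z^{k+1})$ and the scale grows by exactly $\sigma$. Therefore
$$W'\le(s+\sigma)^2+\frac{(\|\zeta\|+\sigma)^3}{s+\sigma}\le2s^2+\frac{4\|\zeta\|^3}{s}+6\sigma^2 .\qquad∎$$

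**Proposition 1.** Suppose that Phase II is run with a convex regular family containing $\tilde H$, and with envelopes that are valid for $\tilde H$ and satisfy (2). Then for all $k\ge0$,
$$\mathbb E\|\tilde H(z^k)\|^2\le3B^2\Big(1-\frac1{32\chi^2}\Big)^k .$$

*Proof.* Let $g=\tilde H(z^k)$, let $W^k$ be the potential at the start of iteration $k$, and define
$$\Psi^k=\|\tilde H(z^k)\|^2+W^k/6 .$$
Let $r$, $\zeta=g-r$ and $\bar W$ denote the values after step (a). We first condition on everything up to that moment.

Put $\Delta=\tilde H(z^{k+1})-g$. Lemma 6 with $u=-\lambda r$ gives
$$\mathbb E\langle\Delta,r\rangle\le-\tfrac\lambda2\|r\|^2,\qquad\|\Delta\|^2\le\Lambda^2\|z^{k+1}-z^k\|^2\le\chi^2\lambda^2\|r\|^2=\tfrac\lambda4\|r\|^2. \tag{5}$$
Since $g=r+\zeta$ and $2\langle\zeta,\Delta\rangle\le\|\zeta\|^2+\|\Delta\|^2$, we obtain
$$\mathbb E\|g+\Delta\|^2\le\|g\|^2-\tfrac\lambda2\|r\|^2+\bar W .$$
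Lemma 7, (2) and (5) give
$$W^{k+1}/6\le\tfrac23\bar W+\tfrac\lambda4\|r\|^2 .$$
Adding the last two inequalities and using $\|r\|^2\ge\frac12\|g\|^2-\bar W$ yields
$$\mathbb E\,\Psi^{k+1}\le\|g\|^2-\tfrac\lambda4\|r\|^2+\tfrac53\bar W\le\big(1-\tfrac\lambda8\big)\|g\|^2+2\bar W .$$

Now average over step (a). By Lemma 7, $\mathbb E\bar W\le(3/4)^{10}W^k\le W^k/17$. Since $\frac2{17}\le\frac16(1-\frac\lambda8)$, we conclude that $\mathbb E\Psi^{k+1}\le(1-\lambda/8)\,\mathbb E\Psi^k$.

Initially $\|\zeta_i\|\le s_i$, so $W^0\le2\sum_is_i^2\le8B^2$ by (2). Hence $\Psi^0\le3B^2$, and the claim follows because $\lambda/8=1/(32\chi^2)$. ∎

## V. Convergence Analysis for Algorithm 1

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 has relative error $\alpha$ after $T=O(\kappa^2\ln(2/\alpha))$ iterations. Each player's announcements in Phase I and step (a) total $O(d\kappa^2\ln(2/\alpha))$ bits.

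*Proof.* For every outcome of Phase I, Lemmas 3–5 show that $\prod_i\operatorname{conv}\mathcal C_i$ is convex and regular. It contains $\tilde H$. Since also $\tilde H\in\mathcal H$, the envelopes are valid for $\tilde H$. Proposition 1 gives
$$\mathbb E\|\tilde H(z^T)\|^2\le3B^2e^{-T/(32\chi^2)}\le\alpha^2B^2/36 .$$

Next we bound the effect of false answers in Phase I. Let $z^*=H^{-1}(0)$ for the true game, so that $\|z^*-z^0\|\le B/\ell$. With probability at least $1-p_0$, we have $\tilde H_i=H_i$ and hence $\tilde H_i(z^*)=0$. In all cases, $\|\tilde H_i(z^*)\|$ is at most the deterministic number $\sigma_i^0+\sigma_i(z^0,z^*)$. By (2),
$$\mathbb E\|\tilde H(z^*)\|^2\le p_0\big(B+\Lambda\|z^*-z^0\|\big)^2\le p_0(1+\chi)^2B^2=\alpha^2B^2/36 .$$

Finally,
$$\|\hat x-x^*\|\le\|z^T-z^*\|\le\frac{\|\tilde H(z^T)\|+\|\tilde H(z^*)\|}{\ell}.$$
Therefore $\mathbb E\|\hat x-x^*\|^2\le\alpha^2B^2/(9\ell^2)=\alpha^2R^2m$. Each player sends $O(\chi^2)$ bits in Phase I and $10T$ symbols of $O(d)$ bits in step (a). ∎

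**Remark 2.** If every $\mathcal F_i$ is convex, Phase I is empty. Running Phase II forever then gives exact convergence at a linear rate, in mean square and almost surely. In general, repeating Algorithm 1 with $\alpha_j=2^{-2^j}$ gives outputs that converge almost surely to $x^*$. Both almost sure statements hold because the mean square errors are summable.

**Remark 3.** Phase II uses the product structure only through (2). Consider a convex class that satisfies Assumptions 1 and 2 but is not a product, such as all $\mu$-strongly monotone games obeying the first condition of Assumption 2. Then (2) holds with both right sides multiplied by $m$. The same proof applies with Lemma 6 used for that class, with $W^k/(6m)$ in $\Psi^k$, and with $O(\ln 2m)$ repetitions in step (a).

## VI. Privacy Analysis of Algorithm 1

**Theorem 2.** Under Assumptions 1–4, Algorithm 1 attains relative error $\alpha$ and is $\epsilon$-DP with
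$$\epsilon\le C\,d\,\kappa^2\ln(2/\alpha).$$
The constant $C$ does not depend on $m$, on the graph, or on the sets $\mathcal F_i$.

*Proof.* Accuracy is Theorem 1. A player whose cost lies outside $\mathcal F_i$ uses a fixed default cell as its true answer in Phase I, so the algorithm is defined for every cost function satisfying Assumption 1.

Relayed messages are copies, so it suffices to consider the sequence of announcements. Its probability is the product of the conditional probabilities of its entries. The partitions, estimates, scales and distributions $\pi$ are functions of earlier announcements. The map $\tilde H_j$ and the true symbols of player $j$ are functions of $f_j$ and earlier announcements.

Changing $f_i$ therefore changes only the factors for the noisy announcements of player $i$. Each changes by a ratio of at most $n/p$, where $n$ is the alphabet size and $p$ is the noise. Hence
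$$\epsilon\le C_1\chi^2+\ln(1/p_0)+10T\ln\big(3000\cdot34^d\big)=O\big(d\kappa^2\ln(2/\alpha)\big).\qquad∎$$

Thus the error decays exponentially in the budget. The next theorem shows that no algorithm has faster than exponential decay. It also shows that conditioning alone, without the product structure, cannot give a budget independent of $m$.

**Theorem 3.**

1. For every $d$ and every even $m$, there is a class of strongly monotone games satisfying Assumptions 1–3 with $\kappa=4$ on which relative error $\alpha$ requires
$$\epsilon\ge d\ln\frac1{8\alpha}-\ln2 .$$
2. For every $m\ge2$, there is a set of scalar-action games that is not a product, each satisfying Assumptions 1 and 2 with $\mu=L=R=1$ and $x^0=0$, on which relative error $1/2$ requires
$$\epsilon\ge\ln\frac{m-1}4 .$$

Both bounds hold for all $\epsilon$-DP distributed algorithms, with any number of rounds.

*Proof.* 1) Let each $K_i$ be the ball of radius $R$ in $\mathbb R^d$, and let $x^0=0$. For $j\le m/2$, set
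$$f_{2j-1}=\tfrac12\|x_{2j-1}\|^2-\langle c_j,x_{2j-1}\rangle,\qquad f_{2j}=\tfrac12\|x_{2j}-x_{2j-1}\|^2,$$
where $c_j$ is private and $\|c_j\|\le R/2$. These games are $\frac12$-strongly monotone, the assumptions hold with $\mu=\frac12$ and $L=2$, and $x_{2j}^*=c_j$.

By volume comparison, there are $N\ge(8\alpha)^{-d}$ admissible vectors at pairwise distances greater than $4\alpha R$. Draw the $c_j$ independently and uniformly from them. Some $j$ has $\mathbb E\|\hat x_{2j}-c_j\|^2\le2\alpha^2R^2$. For this $j$, the output $\hat x_{2j}$ is within $2\alpha R$ of $c_j$ with probability at least $1/2$.

This output is drawn from $\mathcal O$ and a fixed cost function. By DP, its law is at most $e^\epsilon$ times its law when $c_j$ is replaced by $0$. The $N$ balls of radius $2\alpha R$ are disjoint, so $1/2\le e^\epsilon/N$.

2) Let $K_i=\mathbb R$. A player $i$ of *type* $(j,v)\in[m]\times\{-1,1\}$ has $F_i(x)=x_j-v$. Its cost is $x_i(x_j-v)$ if $j\ne i$, and $(x_i-v)^2/2$ if $j=i$. Consider the games in which player $i$ has type $(\tau(i),v_{\tau(i)})$, for a permutation $\tau$ and signs $v_1,\dots,v_m$. Then $\phi$ is an isometry, $\|\phi(0)\|=\sqrt m$, and $x^*=(v_1,\dots,v_m)$.

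Draw $\tau$ and the signs uniformly. Fix $j$, and condition on all signs except $v_j$ and on a value $\tau(j)\ne j$. The players other than $j$ hold, in uniformly random order, $m-2$ fixed types and one of the two types $t_\pm=(j,\pm1)$.

Extend the law of $\mathcal O$ to formal affine combinations of types, affinely in each player's type. We may assume $\epsilon>0$. Put $q=e^{-\epsilon}$ and, for each type $t$, define
$$t^\circ=\frac{t-\frac q2t_+-\frac q2t_-}{1-q}.$$
We claim that any profile of ordinary types and types $t^\circ$ gives a probability law. Its total mass is one, so only nonnegativity needs proof.

Take as reference the law obtained by averaging every message rule over the finitely many types. The density of any finite initial segment of $\mathcal O$ factors as $\prod_iw_i(\mathcal O,t_i)$, where $w_i$ collects the messages of player $i$. If some $w_i(\mathcal O,\cdot)$ vanishes identically, the extended density is zero. Otherwise, fix $i$, give the other players types with positive factors, and apply DP. This gives $w_i(\mathcal O,t)\ge q\,w_i(\mathcal O,t_\pm)$ almost everywhere, so $w_i(\mathcal O,t^\circ)\ge0$. The extended law is thus nonnegative on all events determined by finitely many messages, and hence on all events.

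The law of $\mathcal O$ is consequently unchanged if each of the $m-2$ fixed types $t$ is independently replaced by $t_+$, $t_-$ or $t^\circ$, with probabilities $q/2$, $q/2$ and $1-q$. Condition on which of them become $t_\pm$, and let $M\sim\mathrm{Bin}(m-2,q)$ be their number. Because the order is uniform, $\mathcal O$ depends on $v_j$ only through the total number of copies of $t_+$. That number is $\mathrm{Bin}(M,\frac12)+\mathbf 1\{v_j=1\}$.

The total variation distance between $\mathrm{Bin}(M,\frac12)$ and its unit shift equals its largest atom, which is at most $(M+1)^{-1/2}$. The laws of $\mathcal O$ under $v_j=1$ and $v_j=-1$ are therefore within distance
$$\mathbb E(M+1)^{-1/2}\le\Big(\mathbb E\frac1{M+1}\Big)^{1/2}\le\delta:=\sqrt{\frac{e^\epsilon}{m-1}} .$$
The type of player $j$ is fixed, so the same bound holds for the laws of $\hat x_j$. Since $\frac12(x-1)^2+\frac12(x+1)^2\ge1$ for all $x$, its conditional mean square error is at least $1-\delta$.

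The event $\tau(j)\ne j$ has probability $1-1/m$. Summing over $j$ gives $m/4\ge(m-1)(1-\delta)$, so $\delta\ge1/2$. ∎

**Remark 4.** Letting $\alpha\to0$ in the first statement rules out exact convergence with a finite budget under Definition 1. Related obstructions appear in [19] and [20]. Theorem 2 of [1] asserts a finite budget for an exactly convergent algorithm, but it requires $\phi$ to be both strongly monotone and bounded on $\mathbb R^D$, which is impossible. On compact action sets both properties can hold, as they do above, and then no algorithm attains that conclusion in general.

If Assumption 3 is removed, the product structure still yields a polynomial budget. This bound depends only polylogarithmically on $\kappa$.

**Theorem 4.** Under Assumptions 1, 2 and 4, relative error $\alpha$ is attainable with
$$\epsilon=O\big(mD^2\ln^2(2\kappa m/\alpha)\big).$$

*Proof.* The ball of radius $B/\ell=3R\sqrt m$ about $z^0$ contains $z^*=H^{-1}(0)$. Put $\delta=\alpha R/(8\chi)$. Take a $\delta$-net $Z$ of this ball, contained in it, with at most $N=(1+48\chi\sqrt m/\alpha)^D$ points.

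Say that $H_i$ *accepts* $z\in Z$ if $\|H_i(z)\|\le\Lambda\delta$. All players accept a net point $\hat z$ nearest to $z^*$. Two points *conflict at $i$* if no member of $\mathcal H_i$ accepts both. If two points conflict at no player, some member of the product $\mathcal H$ has norm at most $\Lambda\delta\sqrt m$ at both. By (1), their distance is then at most $\rho=2\chi\delta\sqrt m=\alpha R\sqrt m/4$.

First consider a noiseless protocol with a public set $S$, initially $Z$. In each round, every player $i$ announces a point that it accepts and that conflicts at $i$ with as many points of $S$ as possible. Those points are deleted from $S$. The point $\hat z$ is never deleted. Hence, within $T'=\lceil2m\ln N\rceil+1$ rounds, some round deletes fewer than $|S|/(2m)$ points.

Stop at the first such round, and consider $S$ before its deletions. Every player could have announced $\hat z$, so fewer than $|S|/2$ points conflict with $\hat z$ at some player. Thus more than half of $S$ lies within $\rho$ of $\hat z$. Choose any $z\in Z$ that has more than half of $S$ within distance $\rho$, and output $\Pi z$. The two majorities intersect, so
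$$\|\Pi z-x^*\|\le2\rho+\delta\le\alpha R\sqrt{m/2}.$$

Now make all announcements with noise $p=\alpha^2/(72mT')$. Stop after at most $T'$ rounds, using a fixed point of $Z$ if the rule above fails. Some symbol is altered with probability at most $\alpha^2/72$, and the squared error never exceeds $36R^2m$. The relative error is therefore $\alpha$. As in Theorem 2, the budget is at most $T'\ln(N/p)=O(m\ln^2N)$. ∎

## VII. An Illustrative Example

Let $K_i=\mathbb R$. Group the players into triples, and let $i^+$ be the cyclic successor of $i$ in its triple. Consider
$$f_i(x)=\tfrac12x_i^2+x_i\big(c_ix_{i^+}+h_i(x_{-i})\big).$$
Both $c_i\in[0,3]$ and $h_i$ are private. The function $h_i$ may be any $1/(34\sqrt m)$-Lipschitz function of all the other actions with $|h_i(0)|\le1$. In particular, the games need not be aggregative or have differentiable pseudo-gradients.

The linear part of $\phi$ is block diagonal. Each block has norm at most $4$, determinant $1+c_1c_2c_3\ge1$, and an adjugate of Frobenius norm at most $\sqrt{273}<17$. The nonlinear part is $1/34$-Lipschitz. Assumptions 1–3 therefore hold with $\mu=1/34$, $L=5$, $R=34$ and $x^0=0$. By Theorem 2, a budget of $O(\ln(2/\alpha))$ suffices for every $m$.

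When $c_i=3$ and $h_i=0$, the Jacobian has eigenvalues with real part $-1/2$. Gradient play is then unstable, and no positive reweighting of the players makes the game strongly monotone.

If instead $c_i\in\{-3,3\}$, the block determinants are $28$ or $-26$, and the same constants remain valid. The convex hull of this class contains singular games. Phase I removes them by fixing the orientation.

## VIII. Conclusions

For classes of games in which cost functions vary independently, a unique and Lipschitz-stable equilibrium is enough for private distributed NE seeking on directed graphs. With scalar actions or convex cost sets, the budget is independent of the number of players. For any fixed $\kappa\ge4$, its worst-case order as $\alpha\to0$ is exactly $d\ln(1/\alpha)$, the same as for strongly monotone games. We have not determined the optimal dependence on $\kappa$, or whether the dependence on $m$ in Theorem 4 can be removed.
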